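# SCALE-FREE FAST ALTERNATING DIRECTION METHODS FOR TOTAL VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated alternating direction methods denoise images at the rate $O(1/k^2)$, but the usual constant grows with the resolution and with the regularization weight. We show that a suitable splitting removes this dependence. For anisotropic total variation denoising, $k$ iterations of the fast Alternating Minimization Algorithm (AMA) on rows and columns, followed by one further pass, give an energy at most $1+4/(k+1)^2$ times the minimum. This holds for every image, grid size and weight, and each iteration takes linear time. For general smooth convex data terms, such as those of deblurring, we obtain a scale-free $O(1/k)$ rate. Both exponents are optimal among row-and-column span methods with bounded coefficients. For the isotropic model on a periodic continuous domain, a randomized variant reaches expected relative error $\epsilon$ with $O(\epsilon^{-1}\log(2/\epsilon))$ one-dimensional sweeps.

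## 1. Introduction

We study the problem

$$\text{minimize}\quad F(u)=h(u)+R_1(u)+\dots+R_m(u) \tag{1}$$

over a real Hilbert space. Here $h$ is a smooth convex data term, and each $R_i$ is a nonnegative closed proper convex function with an inexpensive resolvent. The guiding example is the anisotropic Rudin–Osher–Fatemi (ROF) model [2] for an image $f$ with $n$ pixels,

$$F(u)=\tfrac12\|u-f\|^2+s\sum_x|\nabla_1u(x)|+s\sum_x|\nabla_2u(x)|. \tag{2}$$

The weight $s$ sets the size, in pixels, of the features to be removed. It grows in proportion to the resolution when a fixed picture is sampled more finely.

Goldstein, O'Donoghue, Setzer and Baraniuk [1] accelerated AMA and the Alternating Direction Method of Multipliers (ADMM), and applied both to denoising through the constraint $v=\nabla u$. For fast AMA this gives a root-mean-square error of $O(s/k)$. Their experiments show the effect of $s$. On one test image, a tenfold increase of $s$ raised the iteration count of fast AMA from 9 to 162, and that of restarted fast ADMM from 10 to 112.

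For AMA with this splitting the slowdown is unavoidable. If $f$ consists of periodic stripes of value $\pm1$ and width $2s$, the solution is zero. Yet half of the pixels have not moved after $s/2$ iterations.

Jacobs, Léger, Li and Osher [3] obtained a rate independent of the grid, for the isotropic model, using Fourier transforms. Their rate is $O(k^{-2/3})$. This leaves the question of whether the accelerated rate and independence of scale can be had together.

For (2) they can. When fast AMA alternates between rows and columns, it produces images $w_k$ and $\bar u_k$ with

$$F(w_k)\le\Big(1+\frac4{(k+1)^2}\Big)F^\star,\qquad \|\bar u_k-u^\star\|\le\frac{2\|f-u^\star\|}{k+1}. \tag{3}$$

There is no parameter to tune and no assumption on $f$. Relative error $\epsilon$ therefore costs $O(n/\sqrt\epsilon)$ arithmetic operations, uniformly in $s$. The row-and-column iteration itself is known [4, 5, 6]. Our contribution is the uniform bound, the final pass that produces $w_k$, and the extensions and lower bounds below.

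The mechanism is that denoising all rows never increases the variation along the columns. As a result, one pass through the directions converts an approximate solution of a smoothed problem into an approximate solution of (1). The loss is governed by the data term, and not by the Lipschitz constants of the $R_i$.

### 1.1. Structure of this Paper.

Section 2 recalls the momentum estimate. Section 3 introduces compatible splittings and proves the main inequality. Section 4 proves (3) in any dimension, and extends the distance bound to variable weights in the plane. Section 5 treats weakly convex data terms, and Section 6 treats the continuous isotropic model. Section 7 contains the lower bounds. Earlier work and the limits of our results are discussed in Section 8.

### 1.2. Terminology and Notation.

We write $R=\sum_iR_i$. A minimizer of (1) is denoted $u^\star$, and $F^\star=F(u^\star)$. For a closed proper convex function $P$ and $t>0$, the resolvent and the Moreau envelope are

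$$J_{tP}(u)=\operatorname*{argmin}_z\ P(z)+\frac{\|z-u\|^2}{2t},\qquad P^t(u)=\min_z\ P(z)+\frac{\|z-u\|^2}{2t}.$$

We use the following standard facts [7]. The envelope is convex and $P^t\le P$. Its gradient is $\nabla P^t(u)=(u-J_{tP}u)/t$, which belongs to $\partial P(J_{tP}u)$ and satisfies

$$\langle\nabla P^t(u)-\nabla P^t(v),u-v\rangle\ge t\|\nabla P^t(u)-\nabla P^t(v)\|^2. \tag{4}$$

One evaluation of some $J_{tR_i}$ is called a *sweep*. We also set

$$F_t=h+\sum_iR_i^t,\qquad S_t=J_{tR_m}\circ\dots\circ J_{tR_1}.$$

Finally, $\nabla_iu(x)=u(x+e_i)-u(x)$ and $z_+=\max\{z,0\}$. The symbols $\vee$ and $\wedge$ denote the pointwise maximum and minimum.

## 2. Accelerated Descent Methods

Nesterov's extrapolation [8] starts from $\alpha_1=1$ and $\hat x_1=x_0$, and sets

$$\alpha_{k+1}=\frac{1+\sqrt{1+4\alpha_k^2}}2,\qquad \hat x_{k+1}=x_k+\frac{\alpha_k-1}{\alpha_{k+1}}(x_k-x_{k-1}). \tag{5}$$

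With $\alpha_0=0$ we have $\alpha_k^2-\alpha_k=\alpha_{k-1}^2$. Hence $\sum_{j\le k}\alpha_j=\alpha_k^2$, and also $\alpha_k\ge(k+1)/2$. The next lemma is the usual estimate behind FISTA [9], in the primal-dual form used by Tseng [10].

**Lemma 1.** *Let $x_k,\hat x_k$ obey (5), and let $\Lambda>0$. Suppose that real numbers $d_k$ and finite convex functions $\ell_k$ satisfy $\ell_k(x_{k-1})\le d_{k-1}$ for $k\ge2$, and*

$$d_k-\ell_k(\xi)\le\frac\Lambda2\big(\|\xi-\hat x_k\|^2-\|\xi-x_k\|^2\big)\qquad\text{for all }\xi\text{ and }k\ge1. \tag{6}$$

*Then, for every $z$,*

$$\alpha_k^2d_k\le\sum_{j=1}^k\alpha_j\ell_j(z)+\frac\Lambda2\|z-x_0\|^2.$$

*Proof.* See Appendix A. □

## 3. Global Bounds for Compatible Splittings

Our analysis rests on the following property.

**Assumption 1.** *The functions $R_i$ are* compatible: *$R_j(J_{tR_i}u)\le R_j(u)$ for all $i$, $j$, $u$ and $t>0$.*

### 3.1. Preliminary Results.

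To verify the assumption we need a classical contraction property [11, 12], whose proof we include.

**Lemma 2.** *Let $\Omega$ have finite measure, and let $P$ be closed, proper and convex on $L^2(\Omega)$. Suppose that $P(u+c)=P(u)$ for constants $c$, and that $P$ is submodular:*

$$P(u\vee v)+P(u\wedge v)\le P(u)+P(v).$$

*Then $J=J_{tP}$ satisfies $\int\phi(Ju-Jv)\le\int\phi(u-v)$ for every closed proper convex $\phi:\mathbb R\to[0,\infty]$.*

*Proof.* Invariance under constants gives $J(u+c)=Ju+c$ and $\int Ju=\int u$.

Next let $u\le v$, $p=Ju$ and $q=Jv$. Pointwise,

$$(p\wedge q-u)^2+(p\vee q-v)^2\le(p-u)^2+(q-v)^2.$$

By submodularity, replacing $(p,q)$ with $(p\wedge q,p\vee q)$ does not increase the sum of the two resolvent objectives. Their minimizers are unique, so $p\le q$. Thus $J$ preserves order.

For arbitrary $u$, $v$ and $c$, it follows that

$$(Ju-Jv-c)_+\le J\big(u\vee(v+c)\big)-J(v+c).$$

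The right side has integral $\int(u-v-c)_+$. The claimed inequality therefore holds for $z\mapsto(z-c)_+$, and it holds with equality for affine functions. It extends to convex piecewise affine functions by taking sums, and to general $\phi$ by monotone convergence. □

**Proposition 1.** *Let $\phi_i:\mathbb R\to[0,\infty]$ be closed and convex with $\phi_i(0)=0$. Assumption 1 holds in each of the following cases.*

(a) *The domain is a periodic grid $\mathbb Z_N^d$, and $R_i(u)=\sum_x\phi_i\big(u(x+a_i)-u(x)\big)$ for arbitrary $a_i\in\mathbb Z^d$.*

(b) *The domain is a rectangular grid in $\mathbb Z^d$, $m=d$, and $R_i(u)=\sum\phi_i\big(u(x+e_i)-u(x)\big)$, summed over the pairs inside the grid.*

(c) *The domain is the torus $\mathbb R^d/\mathbb Z^d$, and $R_i=s\,\mathrm{TV}_{a_i}$ for arbitrary $a_i\in\mathbb R^d$ and $s>0$, where*

$$\mathrm{TV}_a(u)=\sup_{\delta>0}\ \delta^{-1}\|u(\cdot+\delta a)-u\|_{L^1}.$$

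*Proof.* Fix two points $x,x'$. The increments of $u\vee v$ and $u\wedge v$ from $x$ to $x'$ lie between the increments of $u$ and $v$, and have the same sum. A convex function of an increment is therefore submodular.

In case (a), $J_{tR_i}$ commutes with translations. Apply Lemma 2 to $u(\cdot+a_j)$ and $u$, with $\phi=\phi_j$.

In case (b), $J_{tR_i}$ applies the same one-dimensional resolvent to every line parallel to $e_i$. For $j\ne i$, apply Lemma 2 to each pair of such lines that are adjacent in direction $j$. The case $j=i$ follows from the definition of the resolvent.

In case (c), $\mathrm{TV}_a$ is closed and convex because it is a supremum of continuous convex functions. The function $\delta\mapsto\|u(\cdot+\delta a)-u\|_{L^1}$ is continuous and subadditive, so the supremum is also the limit as $\delta\downarrow0$. Hence $\mathrm{TV}_a$ is submodular. Now argue as in (a), with $\phi=|\cdot|$ and the shifts $\delta a_j$. □

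Problem (2) is case (a) or (b), depending on the boundary conditions. Proposition 1 also covers Huber penalties, the penalty $|z|+cz^2$, and monotonicity constraints.

### 3.2. The Sweep Inequality.

The following lemma drives the paper.

**Lemma 3.** *Under Assumption 1, for every $u$ and $t>0$,*

$$R(S_tu)+\frac1{2t}\|S_tu-u\|^2\le\sum_{i=1}^mR_i^t(u). \tag{7}$$

*In particular, $R$ is proper.*

*Proof.* Put $w_0=u$ and $w_i=J_{tR_i}w_{i-1}$. Then $g_i=(w_{i-1}-w_i)/t$ belongs to $\partial R_i(w_i)$. For every $z$,

$$\begin{aligned}R_i(z)+\frac{\|z-u\|^2}{2t}&\ge R_i(w_i)+\langle g_i,z-w_i\rangle+\frac{\|z-u\|^2}{2t}\\&\ge R_i(w_i)+\langle g_i,u-w_i\rangle-\frac t2\|g_i\|^2\\&=R_i(w_i)+\frac{\|u-w_i\|^2-\|u-w_{i-1}\|^2}{2t}.\end{aligned}$$

Minimize over $z$ and sum over $i$. The quadratic terms telescope, and compatibility gives $R_i(w_m)\le R_i(w_i)$. □

We record two consequences. First, let $b\in\partial R(u^\circ)$ at some point $u^\circ$. Bounding $R(S_tu)$ below by the subgradient inequality and completing the square gives

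$$\sum_iR_i^t(u)\ge R(u^\circ)+\langle b,u-u^\circ\rangle-\frac t2\|b\|^2. \tag{8}$$

Second, let $h=\frac12\|\cdot-f\|^2$ and $w=S_tu$. We have $\|u-f\|^2+\|w-u\|^2/t\ge\|w-f\|^2/(1+t)$, and $R\ge0$. Therefore

$$\frac{F(w)}{1+t}\le R(w)+\frac{\|w-f\|^2}{2(1+t)}\le F_t(u). \tag{9}$$

### 3.3. Size of the Multipliers.

For (2), the immediate bound on a subgradient of $R_i$ is $2s$ per pixel. The next theorem shows that much smaller multipliers exist. For two terms, estimates of this kind go back to Brezis [13, Theorem 4.4].

**Theorem 1.** *Under Assumption 1, every $b\in\partial R(u^\circ)$ can be written as $b=\sum_ib_i$ with $b_i\in\partial R_i(u^\circ)$ and $\sum_i\|b_i\|^2\le\|b\|^2$.*

*Proof.* Let $u_t$ minimize $\frac12\|u-u^\circ-b\|^2+\sum_iR_i^t(u)$. Set $b_i^t=\nabla R_i^t(u_t)$ and $z_i^t=u_t-tb_i^t$. Then $b_i^t\in\partial R_i(z_i^t)$ and $\sum_ib_i^t=u^\circ+b-u_t$. The subgradient inequality at $z_i^t$ reads

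$$R_i(u^\circ)\ge R_i^t(u_t)+\langle b_i^t,u^\circ-u_t\rangle+\frac t2\|b_i^t\|^2.$$

Summing over $i$ and using (8) at $u=u_t$, we find

$$\frac2t\|u_t-u^\circ\|^2+\sum_i\|b_i^t\|^2\le\|b\|^2.$$

As $t\to0$, both $u_t$ and $z_i^t$ converge strongly to $u^\circ$. Along a subsequence, each $b_i^t$ converges weakly to some $b_i$. The graph of a subdifferential is closed under this mode of convergence, and the norm is weakly lower semicontinuous. The claim follows. □

Thus (1), written with the constraints $v_i=u$, has a Lagrange multiplier of norm at most $\|\nabla h(u^\star)\|$. This can be inserted into any ADMM bound that is expressed through the distance to a saddle point.

## 4. Fast AMA for Denoising

In this section $h=\frac12\|\cdot-f\|^2$, $m\ge2$ and $r=m-1$. We split (1) as

$$H(u)=h(u)+R_m(u),\qquad G(v)=\sum_{i\le r}R_i(v_i),\qquad v_i=u\quad(i\le r).$$

The Lagrangian and the dual function are

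$$\mathcal L(u,v,\lambda)=H(u)+G(v)+\sum_{i\le r}\langle\lambda_i,u-v_i\rangle,\qquad D(\lambda)=\inf_{u,v}\mathcal L(u,v,\lambda)\le F^\star.$$

Algorithm 1 is fast AMA [1, Algorithm 9] with stepsize $1/r$, followed by one application of $S_t$.

**Algorithm 1** Fast AMA along lines

```
Require: λ_0 = λ̂_1 = 0, ū_0 = 0, α_1 = 1
for j = 1, ..., k do
    u_j     = J_{R_m}(f − Σ_i λ̂_{j,i})
    v_{j,i} = J_{rR_i}(u_j + r λ̂_{j,i}),      i = 1, ..., r
    λ_{j,i} = λ̂_{j,i} + (u_j − v_{j,i})/r,    i = 1, ..., r
    ū_j     = ū_{j−1} + (u_j − ū_{j−1})/α_j
    compute α_{j+1} and λ̂_{j+1} from λ_j, λ_{j−1} by (5)
end for
return w_k = S_t(ū_k), where t = r/α_k²
```

### 4.1. Convergence for Compatible Splittings.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $t=r/\alpha_k^2\le4(m-1)/(k+1)^2$. Algorithm 1 satisfies*

$$F(w_k)\le(1+t)D(\lambda_k)\le(1+t)F^\star, \tag{10}$$

$$\|\bar u_k-u^\star\|^2\le t\,\|f-u^\star\|^2, \tag{11}$$

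$$F(w_k)-F^\star\le t(1+2t)\,\|f-u^\star\|^2. \tag{12}$$

*Proof.* The point $u_j$ minimizes the 1-strongly convex function $H(u)+\langle\sum_i\hat\lambda_{j,i},u\rangle$. Also $\lambda_{j,i}\in\partial R_i(v_{j,i})$, so $v_j$ minimizes $G(v)-\langle\lambda_j,v\rangle$. It follows that

$$\begin{aligned}D(\lambda_j)&\ge\mathcal L(u_j,v_j,\lambda_j)-\frac12\Big\|\sum_i(\lambda_{j,i}-\hat\lambda_{j,i})\Big\|^2\\&\ge\mathcal L(u_j,v_j,\lambda_j)-\frac r2\|\lambda_j-\hat\lambda_j\|^2.\end{aligned}$$

Since $u_j-v_{j,i}=r(\lambda_{j,i}-\hat\lambda_{j,i})$, we obtain for every $\xi$

$$\begin{aligned}\mathcal L(u_j,v_j,\xi)-D(\lambda_j)&\le r\langle\xi-\lambda_j,\lambda_j-\hat\lambda_j\rangle+\frac r2\|\lambda_j-\hat\lambda_j\|^2\\&=\frac r2\big(\|\xi-\hat\lambda_j\|^2-\|\xi-\lambda_j\|^2\big).\end{aligned}$$

Lemma 1 therefore applies with $d_j=-D(\lambda_j)$, $\ell_j=-\mathcal L(u_j,v_j,\cdot)$ and $\Lambda=r$. Its other hypothesis holds by the definition of $D$.

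The image $\bar u_k$ is the average of the $u_j$ with weights $\alpha_j/\alpha_k^2$. Define $\bar v_k$ in the same way. By convexity,

$$\mathcal L(\bar u_k,\bar v_k,\lambda)-\frac t2\|\lambda\|^2\le D(\lambda_k)\qquad\text{for all }\lambda. \tag{13}$$

Choose $\lambda_i=(\bar u_k-\bar v_{k,i})/t$. The left side becomes

$$h(\bar u_k)+R_m(\bar u_k)+\sum_{i\le r}\Big(R_i(\bar v_{k,i})+\frac{\|\bar u_k-\bar v_{k,i}\|^2}{2t}\Big),$$

which is at least $F_t(\bar u_k)$. Hence

$$F_t(\bar u_k)\le D(\lambda_k)\le F^\star. \tag{14}$$

Combining (14) with (9) proves (10).

Let $b=f-u^\star$, which belongs to $\partial R(u^\star)$. Inequality (8) gives

$$F_t(\bar u_k)\ge F^\star+\frac12\|\bar u_k-u^\star\|^2-\frac t2\|b\|^2.$$

Together with (14), this proves (11).

Finally, put $y=f-w_k$. By (9) and (14),

$$R(w_k)+\frac{\|y\|^2}{2(1+t)}\le F^\star=R(u^\star)+\frac12\|b\|^2. \tag{15}$$

Inserting $R(w_k)\ge R(u^\star)+\langle b,b-y\rangle$ yields $\|y-(1+t)b\|^2\le t(1+t)\|b\|^2$. Consequently $\|y\|^2\le2(1+t)(1+2t)\|b\|^2$. By (15) we also have $F(w_k)-F^\star\le t\|y\|^2/(2(1+t))$, and (12) follows. □

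Taking $m=2$ gives (3). On a rectangular grid, a total variation sweep consists of independent problems on paths and takes $O(n)$ operations [14, 6]. This gives the cost $O(n/\sqrt\epsilon)$ in every fixed dimension. The value $D(\lambda_k)$ can be computed with one more sweep, so (10) also certifies the accuracy of the output.

### 4.2. Variable Weights.

Edge-adaptive models use $R_i(u)=\sum_xc_i(x)|\nabla_iu(x)|$, and these functions need not be compatible. In the plane, a discrete form of the Miranda–Talenti argument [15] still bounds the multiplier.

**Theorem 3.** *On $\mathbb Z_N^2$, let $0<c_{\min}\le c_1,c_2\le c_{\max}$ and $\kappa=c_{\max}/c_{\min}$. Algorithm 1 satisfies*

$$\|\bar u_k-u^\star\|\le\frac2{k+1}\Big(\kappa\|f-u^\star\|+(\kappa+1)\big(\|\nabla_1c_1\|+\|\nabla_2c_2\|\big)\Big).$$

*Proof.* Replace $|z|$ by $\sqrt{z^2+\delta^2}$, with derivative $\psi$, and let $u_\delta$ be the resulting minimizer. With $p_i=\psi(\nabla_iu_\delta)$, the optimality condition is

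$$f-u_\delta=\sum_i\nabla_i^T(c_ip_i).$$

Write $\nabla_i^T(c_ip_i)=c_iX_i+Y_i$, where $X_i=\nabla_i^Tp_i$ and $Y_i(x)=p_i(x-e_i)\,\nabla_i^Tc_i(x)$. Since $|p_i|\le1$, we have $\|Y_i\|\le\|\nabla_ic_i\|$.

Difference operators commute on the periodic grid, so

$$\langle X_1,X_2\rangle=\langle\nabla_2p_1,\nabla_1p_2\rangle\ge0.$$

Indeed, $\psi$ is increasing, so both factors on the right have the sign of $\nabla_1\nabla_2u_\delta$ at each pixel.

Put $g=c_1X_1+c_2X_2=f-u_\delta-Y_1-Y_2$. Then

$$\frac{\|g\|^2}{c_{\min}^2}\ge\sum_x\frac{g^2}{c_1c_2}=\sum_x\frac{(c_1X_1)^2+(c_2X_2)^2}{c_1c_2}+2\langle X_1,X_2\rangle\ge\frac{\|c_1X_1\|^2}{c_{\max}^2}.$$

Therefore

$$\|\nabla_1^T(c_1p_1)\|\le\kappa\|f-u_\delta\|+(\kappa+1)\big(\|\nabla_1c_1\|+\|\nabla_2c_2\|\big).$$

Let $\delta\to0$ along a subsequence on which the $p_i$ converge. Then $u_\delta\to u^\star$. We obtain $\lambda^\star\in\partial R_1(u^\star)$ with $f-u^\star-\lambda^\star\in\partial R_2(u^\star)$, and $\lambda^\star$ obeys the same bound with $u^\star$ in place of $u_\delta$.

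These inclusions imply $\mathcal L(u,v,\lambda^\star)\ge F^\star+\frac12\|u-u^\star\|^2$ for all $u,v$. The proof of (13) did not use Assumption 1, so $\|\bar u_k-u^\star\|^2\le t\|\lambda^\star\|^2$. Since $t\le4/(k+1)^2$, the theorem follows. □

If $c_i(x)=N\omega_i(x/N)$ for fixed positive periodic Lipschitz functions $\omega_i$, then $\kappa$ and $|\nabla_ic_i|$ are bounded independently of $N$. The error bound per pixel is again independent of the resolution.

## 5. Acceleration for Weakly Convex Problems

Now let $h$ be any convex function with $L$-Lipschitz gradient, and assume that (1) has a minimizer. We average one gradient step with $m$ sweeps, as in proximal-average methods [16, 17], and finish with $S_t$.

**Algorithm 2** Accelerated averaging along lines

```
Require: x_0 = x̂_1, α_1 = 1, t > 0 with 2tL ≤ 1
for j = 1, ..., k do
    x_j = ( x̂_j − t∇h(x̂_j) + Σ_i J_{tR_i}(x̂_j) ) / (m+1)
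    compute α_{j+1} and x̂_{j+1} by (5)
end for
return w_k = S_t(x_k)
```

**Theorem 4.** *Suppose that Assumption 1 holds. Let $\rho,\beta>0$ satisfy $\|x_0-u^\star\|\le\rho$ and $\|\nabla h(u^\star)\|\le\beta$. Then Algorithm 2 satisfies*

$$F(w_k)-F^\star\le2t\beta^2+\frac{4(m+1)\rho^2}{t(k+1)^2}. \tag{16}$$

*In particular, the choice $t=\min\big\{\frac1{2L},\frac{\sqrt{2(m+1)}\,\rho}{(k+1)\beta}\big\}$ gives*

$$F(w_k)-F^\star\le\frac{4\sqrt{2(m+1)}\,\rho\beta}{k+1}+\frac{8(m+1)L\rho^2}{(k+1)^2}.$$

*Proof.* The gradient of $F_t$ has Lipschitz constant at most $\Lambda=(m+1)/t$, and $x_j=\hat x_j-\nabla F_t(\hat x_j)/\Lambda$. By convexity and the descent lemma, (6) holds with $d_j=F_t(x_j)$ and $\ell_j=F_t$. Lemma 1 with $z=u^\star$ gives

$$F_t(x_k)-F^\star\le\Delta:=\frac{2(m+1)\rho^2}{t(k+1)^2}.$$

Let $b=-\nabla h(u^\star)$, which belongs to $\partial R(u^\star)$. Define the nonnegative functions

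$$B(u)=h(u)-h(u^\star)+\langle b,u-u^\star\rangle,\qquad P(u)=R(u)-R(u^\star)-\langle b,u-u^\star\rangle.$$

Their sum is $F-F^\star$. With $e=w_k-x_k$, Lemma 3 yields

$$\begin{aligned}\Delta&\ge B(x_k)+P(w_k)+\langle b,e\rangle+\frac{\|e\|^2}{2t}\\&\ge B(x_k)+P(w_k)+\frac{\|e\|^2}{4t}-t\beta^2.\end{aligned}$$

Since $B\ge0$ has $L$-Lipschitz gradient, $\|\nabla B\|^2\le2LB$. The descent lemma then gives $B(w_k)\le2B(x_k)+L\|e\|^2$. As $L\le1/(2t)$, we conclude that

$$B(w_k)+P(w_k)\le2(\Delta+t\beta^2).$$

This is (16). The last claim follows by substitution. □

For deblurring and compressed sensing, $h(u)=\frac12\|Ku-f\|^2$. If $\|K\|\le1$ and $R(0)=0$, we may take $L=1$ and $\beta=\|f\|$, because $F^\star\le F(0)$. The bound per pixel then involves only $m$ and the root-mean-square sizes of $f$ and $x_0-u^\star$.

Restarting recovers the accelerated exponent when $F$ grows quadratically.

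**Corollary 1.** *Suppose that Assumption 1 holds, and let $U^\star$ be the solution set. Suppose that $F(u)-F^\star\ge\frac\sigma2\operatorname{dist}(u,U^\star)^2$ for all $u$, that $\|\nabla h\|\le\beta$ on $U^\star$, and that $F(x_0)-F^\star\le\epsilon_0$. Given these constants, restarts of Algorithm 2 reach any error $\epsilon<\epsilon_0$ in*

$$O\Big(\beta\sqrt{m/(\sigma\epsilon)}+\big(1+\sqrt{mL/\sigma}\big)\log(2\epsilon_0/\epsilon)\Big)$$

*iterations.*

*Proof.* From a point with error at most $\eta$, we may take $\rho^2=2\eta/\sigma$. By Theorem 4, the error is at most $\eta/2$ after $O\big(1+\beta\sqrt{m/(\sigma\eta)}+\sqrt{mL/\sigma}\big)$ iterations. Sum over $\eta=\epsilon_0,\epsilon_0/2,\dots$ □

## 6. Many Directions and Isotropic Total Variation

We return to $h=\frac12\|\cdot-f\|^2$. The bound (10) asks for $O(m^{3/2}\epsilon^{-1/2})$ sweeps. For large $m$ it is better to choose directions at random. Algorithm 3 is Defazio's Point-SAGA [18] applied to $F_t$, followed by $S_t$.

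**Algorithm 3** Random directions

```
Require: 0 < t ≤ 1/4, γ = √t/m, θ = t + γm/(1+γ), x = f, λ_1 = ... = λ_m = 0
repeat k times
    draw i uniformly from {1, ..., m}
    y   = ( x + γ(f − Σ_j λ_j + m λ_i) ) / (1+γ)
    v   = J_{θR_i}(y)
    λ_i = (y − v)/θ
    x   = v + t λ_i
return w = S_t(x)
```

**Theorem 5.** *Under Assumption 1, if $k\ge2mt^{-1/2}\log(5m/t^2)$, then $\mathbb E\,F(w)\le(1+t)^2F^\star$.*

*Proof.* The contraction argument follows [18]. Let $u_t$ minimize $F_t$ and put $b_j=\nabla R_j^t(u_t)$, so that $f=u_t+\sum_jb_j$. Write

$$e=x-u_t,\qquad q_j=\lambda_j-b_j,\qquad Q=\sum_j\|q_j\|^2.$$

A superscript $+$ denotes values after one step. We have $\lambda_i^+\in\partial R_i(v)$ and $x^+=v+t\lambda_i^+$, so $\lambda_i^+=\nabla R_i^t(x^+)$. The update also gives

$$(1+\gamma)e^++\gamma m\,q_i^+=e+\gamma\Big(mq_i-\sum_jq_j\Big).$$

The last bracket has conditional mean zero and second moment at most $mQ$. By (4), $\langle e^+,q_i^+\rangle\ge t\|q_i^+\|^2$. Set $c=t(1+2\sqrt t)$. Squaring and taking conditional expectations gives

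$$\mathbb E\big[(1+\gamma)^2\|e^+\|^2+c\|q_i^+\|^2\big]\le\|e\|^2+\frac tmQ.$$

Now define $V=(1+\gamma)^2\|e\|^2+cQ$. Since $\mathbb EQ^+=(1-1/m)Q+\mathbb E\|q_i^+\|^2$ and $t\le1/4$,

$$\mathbb EV^+\le\|e\|^2+c\Big(1-\frac{2\gamma}{1+2\sqrt t}\Big)Q\le\frac V{1+\gamma}.$$

Because $R_j\ge0$, we have $R_j^t(u_t)\ge\frac t2\|b_j\|^2$. Hence initially

$$V\le\frac94\Big(\|f-u_t\|^2+t\sum_j\|b_j\|^2\Big)\le\frac92F_t(u_t)\le\frac92F^\star.$$

The gradient of $F_t$ is $(1+m/t)$-Lipschitz, so $F_t(x)\le F^\star+(m/t)V$. Our choice of $k$ ensures $(1+\gamma)^k\ge5m/t^2$. Thus $\mathbb EF_t(x)\le(1+t)F^\star$ at the end, and (9) completes the proof. □

Consider now the isotropic model on the torus $\mathbb R^2/\mathbb Z^2$,

$$F_{\rm iso}(u)=\frac12\|u-f\|_{L^2}^2+s\,\mathrm{TV}(u),$$

where $\mathrm{TV}(u)$ is the total mass of the distributional gradient. We use the standard facts [19] that $\mathrm{TV}_a(u)$ is the total mass of the measure $\langle a,\nabla u\rangle$, and that it is the integral of the one-dimensional variations along lines parallel to $a$. For rational $a$, a sweep is thus a family of independent denoising problems on closed lines.

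**Corollary 2.** *For every $f\in L^2$, $s>0$ and $0<\epsilon\le1$, there is a choice of rational directions for which Algorithm 3 returns $w$ with*

$$\mathbb E\,F_{\rm iso}(w)\le(1+\epsilon)\min F_{\rm iso}$$

*after $O(\epsilon^{-1}\log(2/\epsilon))$ sweeps. The directions depend only on $\epsilon$, and the implied constant is absolute.*

*Proof.* Let $m=\lceil4/\sqrt\epsilon\rceil$. Choose rational points $z_0,z_1,\dots,z_m=-z_0$ in order along a half of the unit circle, with angular gaps at most $4/m$. Put $a_i=(z_i-z_{i-1})/2$.

The polygon with vertices $\pm z_i$ is the sum of the segments $[-a_i,a_i]$. It lies between the discs of radii $\cos(2/m)$ and $1$. Comparing support functions,

$$(1-2/m^2)\|\xi\|\le\sum_i|\langle a_i,\xi\rangle|\le\|\xi\|.$$

With $R_i=s\,\mathrm{TV}_{a_i}$, this gives $(1-\epsilon/8)F_{\rm iso}\le F\le F_{\rm iso}$. Apply Proposition 1(c) and Theorem 5 with $t=\epsilon/8$. It remains to note that $(1+\epsilon/8)^2/(1-\epsilon/8)\le1+\epsilon$. □

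The problem on a square with natural boundary conditions reduces to this case. One reflects $f$ evenly and averages the output over the reflections.

## 7. Lower Bounds

Consider the row and column terms of (2) on $\mathbb Z_N^2$, with $s=1$. A *$k$-step span method with bound $\Gamma$* starts at $x_0$ and forms

$$y_j=x_0+\sum_{l<j}\omega_{jl}g_l\qquad(1\le j\le k+1),\qquad|\omega_{jl}|\le\Gamma.$$

Each $g_l$ is either $\nabla h(y_l)$ or $(y_l-J_{t_lR_i}y_l)/t_l$, for some $i\in\{1,2\}$ and $0<t_l\le\Gamma$. The output is $y_{k+1}$. All choices may depend on the data.

The class contains Algorithms 1 and 2. It also contains row-and-column ADMM with any prescribed penalties and momentum, with or without restarts.

The idea is to hide long staircase channels in the image, along which a sweep advances by only one pixel. Each channel behaves like the alternating chains used for proximal oracle bounds [20].

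**Theorem 6.** *Let $k\ge1$, $\Gamma\ge1$ and $N=8k$. There is an image $f$ for which the output $y$ of every $k$-step span method with bound $\Gamma$ and $x_0=f$ has the following properties.*

(i) *For $h=\frac12\|\cdot-f\|^2$,*

$$\|y-u^\star\|\ge\frac{\|f-u^\star\|}{6k},\qquad F(y)-F^\star\ge\frac{\|f-u^\star\|^2}{72k^2}.$$

(ii) *For a certain linear $h$ and a minimizer $u^\star$,*

$$F(y)-F^\star\ge\frac{\|x_0-u^\star\|\,\|\nabla h(u^\star)\|}{4k}>0.$$

*Proof.* **The image.** Let $W(x)=1$ if $x_1-x_2\equiv0,1\pmod4$, and $W(x)=-1$ otherwise. Let $\chi(x)=1$ if $x_1+x_2\bmod8k$ is less than $4k$, and $\chi(x)=-1$ otherwise. Set

$$f=MW+\chi,\qquad M=5(1+\Gamma)^k.$$

For part (ii), take $h(u)=-2\langle W,u\rangle$.

Call a grid edge a *channel edge* if $W$ agrees at its ends, and a *wall edge* otherwise. In each direction, every pixel lies on one edge of each kind. The channel edges form cycles along which $x_1+x_2$ increases by one at each step. Along each cycle, $W$ is constant and $\chi$ alternates in runs of length $4k$.

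Let $C_i(u)$ be the sum of $|u(x)-u(x')|$ over the channel edges in direction $i$, and let $C=C_1+C_2$. Then

$$R_i(u)\ge C_i(u)+\langle W,u\rangle,\qquad\text{with equality if }\|u-MW\|_\infty\le M. \tag{17}$$

**The walls persist.** The resolvent of the right side of (17) maps $y_j$ to $y_j-t_j(W+\zeta)$. On each channel edge $\{x,x'\}$ in direction $i$, the value $\zeta(x)=-\zeta(x')$ is the projection of $(y_j(x)-y_j(x'))/(2t_j)$ onto $[-1,1]$.

We claim that $\|y_j-f\|_\infty$ and $\|g_j\|_\infty$ are at most $2(1+\Gamma)^{j-1}$ for $j\le k$, and that every sweep returns $g_j=W+\zeta$. Argue by induction. The bound on $y_j-f$ follows by summing the bounds on the earlier $g_l$. It places $y_j-t_j(W+\zeta)$ within $M$ of $MW$ in the maximum norm. By (17), this point is also $J_{t_jR_i}y_j$. Thus $g_j$ equals $W+\zeta$, $y_j-f$ or $-2W$, and it obeys the bound in each case.

**Information travels slowly.** Let $\Omega_j$ be the set of pixels whose distance along their channel to every pixel of opposite $\chi$ exceeds $j$. We claim that $g_j$ is a multiple of $W$ on $\Omega_j$.

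By induction, $y_j-f$ is a multiple of $W$ on $\Omega_{j-1}$. A pixel of $\Omega_j$ and its two channel neighbors lie in $\Omega_{j-1}$ and share the same $W$ and $\chi$. Hence $\zeta=0$ on $\Omega_j$, and the claim holds for all three forms of $g_j$. Consequently, for some scalar $c$,

$$y=f+cW\quad\text{on }\Omega_k. \tag{18}$$

The set $\Omega_k$ contains $n/2$ pixels and is a union of level sets of $x_1+x_2$. On each such level set, $W$ sums to zero and $\chi$ is constant. So $W$ and $\chi$ are orthogonal, both on $\Omega_k$ and on the whole grid.

**Part (i).** We claim that $u^\star=f-2W-\chi/(2k)$. Along each channel, take edge variables equal to $+1$ at upward jumps and $-1$ at downward jumps, and interpolate linearly in between. They show that $\chi/(2k)\in\partial C(u^\star)$. Thus $u^\star$ minimizes $h+C+2\langle W,\cdot\rangle$, and by (17) it minimizes $F$.

Now $\|f-u^\star\|^2=n(4+1/(4k^2))\le17n/4$. By (18) and orthogonality, $\|y-u^\star\|^2\ge n/(8k^2)$. This proves the first inequality. The second follows from strong convexity.

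**Part (ii).** By (17), $F\ge C\ge0$, and $u^\star=MW$ has $F(u^\star)=0$. Here $\|x_0-u^\star\|=\sqrt n$ and $\|\nabla h\|=2\sqrt n$. The channels contain $n/(4k)$ runs in total. By (18), the values of $y$ in the middles of consecutive runs differ by 2. Hence $F(y)\ge C(y)\ge n/(2k)$, as claimed. □

For $m=2$, the bounds (11) and (12) and the leading term of Theorem 4 are therefore optimal in this class, up to absolute constants.

## 8. Relation to Other Methods

Row-and-column splitting is a standard tool. It appears in isotonic regression [21] and in the total variation solvers of Barbero and Sra [4]. The closest algorithms are those of Chambolle and Pock [5] and of Kolmogorov, Pock and Rolínek [6]. For $m=2$, the loop of Algorithm 1 is the accelerated alternating scheme of [5]. The usual $O(1/k^2)$ guarantee for that scheme contains the distance to a dual solution, whose immediate bound is $O(s\sqrt n)$. We know of no earlier guarantee of order $1/k^2$ for (2), with linear work per iteration, that is uniform in both $s$ and the grid.

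The closest theorem is that of Jacobs et al. [3]. For bounded images and the isotropic model, they reach additive error $\epsilon$ in $O(\epsilon^{-3/2})$ iterations, each using Fourier transforms. Their constant depends on the weight and on $\mathrm{TV}(u^\star)$. Corollary 2 lowers the exponent from $3/2$ to $1$, up to a logarithm, using one-dimensional solves instead. Theorem 2 gives the exponent $1/2$ for the anisotropic model.

The analyses of proximal averages [16, 17] bound the smoothing error by Lipschitz constants of the $R_i$, which grow with $s$. In Theorem 4 these constants are replaced by $\|\nabla h(u^\star)\|$.

Assumption 1 comes from the perturbation theory of monotone operators [13]. When the $R_i$ are indicators of monotonicity along the grid axes, (7) bounds the squared distance to the monotone functions by the sum of the squared distances for the separate axes. A related tensorization, in the continuum and through optimal transport, appears in [22]. The approximation of isotropic variation by many directions is the Cauchy–Crofton construction used for graph cuts [23].

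Network flow methods solve (2) exactly [24], and almost-linear-time flow algorithms [25] are asymptotically faster at high precision. Our results concern alternating direction methods, whose iterations are simple and parallel over lines.

Three limits should be stated. The common isotropic discretization $\sum_x\sqrt{|\nabla_1u|^2+|\nabla_2u|^2}$ is not covered, since Corollary 2 counts sweeps in function space. We do not claim that the exponent in Corollary 2 is optimal. Theorem 6 applies to span methods with bounded coefficients, and it matches (11) and (12) rather than the multiplicative bound (10).

## Appendix A. Proof of Lemma 1

Put $p_0=x_0$ and $p_k=\alpha_kx_k-(\alpha_k-1)x_{k-1}$. By (5),

$$\alpha_k\hat x_k-(\alpha_k-1)x_{k-1}=p_{k-1}.$$

Choose $\xi=x_{k-1}+(z-x_{k-1})/\alpha_k$ in (6). Then $\alpha_k(\xi-\hat x_k)=z-p_{k-1}$ and $\alpha_k(\xi-x_k)=z-p_k$. Convexity gives

$$\alpha_k^2\ell_k(\xi)\le\alpha_{k-1}^2d_{k-1}+\alpha_k\ell_k(z),$$

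where the first term on the right is absent for $k=1$. Multiplying (6) by $\alpha_k^2$, we obtain

$$\alpha_k^2d_k-\alpha_{k-1}^2d_{k-1}\le\alpha_k\ell_k(z)+\frac\Lambda2\big(\|z-p_{k-1}\|^2-\|z-p_k\|^2\big).$$

Summation proves the lemma. □
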